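# Prediction by Incremental Parsing: Exact Rates and General Comparison Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Feder, Merhav, and Gutman proved that a predictor built on Lempel–Ziv parsing attains the finite-state predictability of every binary sequence, with an excess error rate of $O(1/\sqrt{\log n})$ over Markov predictors of fixed order. This theorem is strengthened in both rate and scope. The worst-case excess of the same predictor is shown to be $\Theta((k+1)/\log n)$ over Markov predictors of order $k\le\log n$, and $\Theta(\sqrt{\log S/\log n})$ over machines with $2\le S\le n$ states. The leading constants are sharp for large $k$ and $S$. The predictor is also shown to be asymptotically minimax against every class of predictors that is closed under time shifts. The largest amount by which such a class can undercut the finite-state predictability equals its asymptotic minimax regret. As an application, two-way probabilistic automata with unlimited running time are shown to predict no better than finite-state machines.

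**Index Terms**—Predictability, individual sequences, Lempel–Ziv algorithm, minimax regret, two-way automata.

## I. INTRODUCTION

Suppose that a forecaster guesses the bits of an arbitrary sequence one at a time, and is compared at the end with a machine chosen after the whole sequence is known. The forecaster is told neither the size of the machine nor what kind of machine it is. We ask which machines a single forecaster can keep up with, and how quickly the gap closes.

Feder, Merhav, and Gutman [1] studied this question for finite-state (FS) machines. Their incremental parsing (IP) predictor uses the tree of the Lempel–Ziv algorithm [2]. They proved that its fraction of errors on $n$ bits exceeds that of the best Markov predictor of fixed order by $O(1/\sqrt{\log n})$, and that Markov predictors of high order are nearly as good as any FS machine. Together these results give an excess of $O((\log S/\log n)^{1/3})$ over $S$-state machines, so the IP predictor attains the FS predictability.

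Later work has mostly changed the predictor. Exponential weighting competes with any prescribed finite or countable class [3], for example the primitive recursive predictors [4]. Ziv and Merhav [5] obtained polynomial rates against context trees, and compared them with the rate $1/\sqrt{\log n}$. To our knowledge this is still the best bound on the errors of the IP predictor itself. For code length, Lempel–Ziv redundancy of order $1/\log n$ is known for memoryless and Markov sources [6], [7].

The comparison class was recently enlarged by Cifuentes, Figueira, Bendersky, and Moroni [8]. They showed that one-way probabilistic, quantum, and counter automata cannot undercut the FS predictability, whereas pushdown automata can. Their proofs rest on a sufficient condition: the memory should carry $o(k)$ bits of information about the next $k$ symbols.

We improve on this picture in three steps.

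First, we determine the rate of the IP predictor. Its number of errors differs by at most $5/2$ per phrase from that of the best predictor restarted at every phrase. As a result, the rate $1/\sqrt{\log n}$ in [1, Theorem 4] improves to $1/\log n$, and the exponent $1/3$ for FS machines improves to $1/2$. Matching lower bounds are given for both. These are rates for the IP predictor; schemes designed for one class can be faster on that class.

Second, we replace FS machines by an arbitrary class closed under time shifts. The IP predictor, which does not depend on the class, attains its asymptotic minimax regret. This regret is exactly the largest advantage the class can have over the FS predictability. Hence the FS predictability is a lower bound for such a class *if and only if* some predictor has vanishing regret against it.

Third, we verify this condition for probabilistic automata that may scan the entire past in both directions, for as long as they like, before each guess.

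## II. PREDICTABILITY RELATIVE TO A CLASS

Throughout, $\log$ denotes the base-2 logarithm. A *predictor* is a function $f:\{0,1\}^*\to[0,1]$, where $f(u)$ is the probability of guessing "1" after the past $u$. Its expected number of errors on a string $w$ is

$$L_f(w)=\sum_{t=1}^{|w|}\bigl|f(w_1^{t-1})-w_t\bigr|.$$

The *shift* of $f$ by $u$ is the predictor $f_u(w)=f(uw)$, so that

$$L_f(uw)=L_f(u)+L_{f_u}(w).\tag{1}$$

A nonempty class $\mathcal F$ is *shift-closed* if it contains every shift of each of its members. Any machine, taken with all of its possible starting configurations, gives such a class. Put $L_{\mathcal F}(w)=\inf_{f\in\mathcal F}L_f(w)$. For an infinite sequence $\mathbf x$, define

$$\pi_{\mathcal F}(x_1^n)=\frac1nL_{\mathcal F}(x_1^n),\qquad \pi_{\mathcal F}(\mathbf x)=\limsup_{n\to\infty}\pi_{\mathcal F}(x_1^n).$$

An $S$-state machine makes its guess from the current state, and then updates the state as a function of the state and the true symbol. As in [1], we write $\pi_S$ for $\pi_{\mathcal F}$ when $\mathcal F$ consists of all $S$-state machines. The *FS predictability* is $\pi(\mathbf x)=\lim_{S\to\infty}\pi_S(\mathbf x)$. We write $\mu_k(x_1^n)$ for the least fraction of errors of a rule that sees the $k$ preceding symbols, with indices read cyclically. It is nonincreasing in $k$, and $\pi_{2^k}(x_1^n)\le\mu_k(x_1^n)$.

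The *minimax regret* of $\mathcal F$ at horizon $m$ is

$$V_m=V_m(\mathcal F)=\min_q\ \max_{w\in\{0,1\}^m}\bigl[L_q(w)-L_{\mathcal F}(w)\bigr],$$

where $q$ ranges over all predictors. The choice $q\equiv1/2$ shows that $V_m\le m/2$.

**Lemma 1:** Let $\mathcal F$ be shift-closed and let $q$ attain $V_m$. Let $q'$ be the predictor that restarts $q$ every $m$ symbols. Then $V_m\ge0$ and, for every string $w$,

$$L_{q'}(w)\le L_{\mathcal F}(w)+\lceil |w|/m\rceil V_m.\tag{2}$$

Moreover, $v(\mathcal F)=\lim_m V_m/m$ exists and equals $\inf_m V_m/m$.

*Proof:* Let $|w|\le m$ and $f\in\mathcal F$, and complete $w$ to length $m$ by fair coin tosses. Both $q$ and $f$ lose $1/2$ on average at each added symbol, so $L_q(w)-L_f(w)\le V_m$. The empty string gives $V_m\ge0$. Summing over blocks and using (1) gives (2). Thus $V_n\le\lceil n/m\rceil V_m$, and $\limsup_nV_n/n\le V_m/m$ for every $m$. $\square$

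We shall use the standard bound for exponential weighting [3, Theorem 2.2]. Given predictors $f^1,\dots,f^K$ and $\eta>0$, there is a predictor $q$ such that

$$L_q(w)\le\min_iL_{f^i}(w)+\frac{\ln K}{\eta}+\frac{\eta|w|}{8}\qquad\text{for all }w.\tag{3}$$

In particular, suppose that each member of $\mathcal F$ is within $1/m$ of one of $K$ fixed predictors on all strings shorter than $m$. Then

$$V_m\le1+\sqrt{(m/2)\ln K}.\tag{4}$$

## III. THE SINGLE-STATE PREDICTOR

The building block of [1] is the following rule. After seeing $N_0$ zeros and $N_1$ ones, it guesses "1" with probability

$$\frac12+\frac{N_1-N_0}{2\sqrt{N_0+N_1+2}},\tag{5}$$

truncated to $[0,1]$. We need a bound on its performance that involves only the count of the rarer symbol.

**Theorem 1:** Let $a$ be the smaller of the number of zeros and the number of ones in a finite string. The expected number $E$ of errors of rule (5) on this string satisfies

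$$|E-a|\le\sqrt{2a+1}.$$

The proof is in Appendix A. An upper bound of this form, with an extra additive constant, is implicit in [1, (A.7)–(A.8)], where $2a$ is then replaced by the length of the string. We shall gain by summing the bound over a tree without making that replacement. The lower bound is needed in Section VI.

## IV. MARKOV PREDICTORS

We next extend the comparison of Markov and FS predictors in [1, Theorem 2] to every shift-closed class. The device of averaging over restart times also appears in work on learning with bounded recall [9].

**Theorem 2:** For every shift-closed $\mathcal F$, every $k\ge0$, and every $x_1^n$,

$$\mu_k(x_1^n)\le\pi_{\mathcal F}(x_1^n)+\frac{V_{k+1}}{k+1}+\frac{2(k+1)}n.\tag{6}$$

Consequently, $\pi(\mathbf x)\le\pi_{\mathcal F}(\mathbf x)+v(\mathcal F)$ for every $\mathbf x$.

*Proof:* Put $m=k+1$ and let $q$ attain $V_m$. Consider the randomized rule of order $k$ that guesses "1" at time $t$ with probability

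$$\frac1m\sum_{j=0}^{k}q(x_{t-j}^{t-1}).$$

Its loss is at least $n\mu_k(x_1^n)$, because the loss is affine in the probability assigned to each context.

For $0\le i\le k$, consider the predictor that skips $i$ symbols and then runs the predictor $q'$ of Lemma 1. At each time $t>k$, the loss of our rule is the average of the losses of these $m$ predictors. By (1) and (2), each of them loses at most $L_{\mathcal F}(x_1^n)+\lceil n/m\rceil V_m$ after time $k$. Hence

$$n\mu_k(x_1^n)\le k+L_{\mathcal F}(x_1^n)+(n/m+1)V_m,$$

which implies (6). For the last assertion, use $\pi_{2^k}\le\mu_k$, let $n\to\infty$, and then let $k\to\infty$. $\square$

The three equalities of predictability in [8] can be recovered by applying (6) to one machine at a time, since the following bounds depend only on its size.

1) For a probabilistic machine with $S$ states, the loss from a random starting state is an average of $S$ losses. Thus (3) gives $V_m\le\sqrt{(m/2)\ln S}$.

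2) For a machine with $S$ states and $d$ counters, starting values above $m$ may be replaced by $m$. Thus (4) holds with $K=S(m+1)^d$.

3) For a quantum machine of dimension $D$, each guessing probability is 1-Lipschitz in the starting density matrix, in trace norm. Thus (4) holds with $K=(2m+1)^{D^2}$.

## V. THE INCREMENTAL PARSING PREDICTOR

Incremental parsing cuts $x_1^n$ into phrases $w_1,\dots,w_c$. A phrase ends as soon as it differs from all earlier phrases, and the last one may be unfinished. It is known [2], [10] that, uniformly in the sequence,

$$c\le(1+o(1))\,n/\log n.\tag{7}$$

Each symbol is placed in the *bin* labeled by the part of its phrase that precedes it. The IP predictor of [1] runs rule (5) separately in each bin. Its expected fraction of errors is denoted by $\pi^{IP}(x_1^n)$.

Let $a_u$ be the smaller of the two symbol counts in bin $u$ at time $n$, and set

$$\Lambda(x_1^n)=\sum_ua_u=\min_q\sum_{i=1}^cL_q(w_i).\tag{8}$$

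The second equality holds because each value $q(u)$ can be optimized separately. Thus $\Lambda$ is the loss of the best predictor, of any complexity, that is restarted at each phrase.

**Theorem 3:** For every $x_1^n$,

$$\bigl|n\pi^{IP}(x_1^n)-\Lambda(x_1^n)\bigr|\le\tfrac52\,c.$$

The proof rests on the fact that few nodes of a tree can have two large subtrees. Recurrences that charge each node for its smaller subtree are familiar in the analysis of algorithms [11].

**Lemma 2:** Consider a binary tree with $s\ge0$ nodes. Let $b_u$ be the size of the smaller of the two subtrees below node $u$, where a missing subtree has size zero. With $\kappa=1+\sqrt2$,

$$\sum_u\sqrt{2b_u+1}\le\kappa\bigl(s+1-\sqrt{s+1}\bigr).$$

*Proof:* We use induction on $s$. Both sides vanish for $s=0$. Otherwise, let the subtrees of the root have $A-1$ and $B-1$ nodes, where $A\le B$ and $A+B=s+1$. The sum is at most

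$$\sqrt{2A}+\kappa\bigl(A+B-\sqrt A-\sqrt B\bigr).$$

Since $\sqrt B-\sqrt{A+B}$ increases with $B$,

$$\kappa\bigl(\sqrt A+\sqrt B-\sqrt{A+B}\bigr)\ge\kappa(2-\sqrt2)\sqrt A=\sqrt{2A}.$$

The two displays complete the induction. $\square$

*Proof of Theorem 3:* If $c=1$, then $n=1$ and the claim is clear. Let $c\ge2$. Extend the sequence, if necessary, until the last phrase is finished. The $c$ phrases and the empty string then form a binary tree with $c+1$ nodes, which contains the label of every nonempty bin.

In the extended sequence, bin $u$ holds one zero for each phrase beginning with $u0$, and one one for each phrase beginning with $u1$. The extension only increases counts, so $a_u\le b_u$. By Theorem 1 and Lemma 2,

$$\bigl|n\pi^{IP}(x_1^n)-\Lambda(x_1^n)\bigr|\le\sum_u\sqrt{2b_u+1}\le\kappa\bigl(c+2-\sqrt{c+2}\bigr)\le\kappa c.$$

Finally, $\kappa<5/2$. $\square$

Our main result now follows by choosing $q$ in (8).

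**Theorem 4:** For every $x_1^n$, all integers $k\ge0$, $S\ge1$, $m\ge1$, and every shift-closed class $\mathcal F$,

$$\pi^{IP}(x_1^n)\le\mu_k(x_1^n)+\frac{k+5}{2}\cdot\frac cn,\tag{9}$$

$$\pi^{IP}(x_1^n)\le\pi_S(x_1^n)+\sqrt{\frac{\ln S}{2}\cdot\frac cn}+\frac52\cdot\frac cn,\tag{10}$$

$$\pi^{IP}(x_1^n)\le\pi_{\mathcal F}(x_1^n)+\frac{V_m}{m}+\Bigl(V_m+\frac52\Bigr)\frac cn.\tag{11}$$

*Proof:* By Theorem 3, it suffices in each case to bound $\Lambda$.

For (9), let $q$ equal $1/2$ on strings shorter than $k$, and otherwise follow the best rule of order $k$ for $x_1^n$. This gives $\Lambda\le n\mu_k(x_1^n)+kc/2$, as in [1, (55)].

For (10), let $f^1,\dots,f^S$ be the best $S$-state machine started in each of its states, and take $q$ from (3). The machine begins each phrase in one of these states, so

$$\Lambda\le n\pi_S(x_1^n)+\frac{c\ln S}{\eta}+\frac{\eta n}{8}.$$

The infimum of the last two terms over $\eta>0$ is $\sqrt{(cn/2)\ln S}$.

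For (11), use the predictor $q'$ of Lemma 1. By (1), $\sum_iL_{\mathcal F}(w_i)\le L_{\mathcal F}(x_1^n)$. Hence (2) gives $\Lambda\le L_{\mathcal F}(x_1^n)+(n/m+c)V_m$. $\square$

We record three consequences.

1) By (7), the excess in (9) is $O((k+1)/\log n)$. For fixed $k$ this is the square of the rate in [1, Theorem 4]. From (10) we also recover

$$\limsup_{n\to\infty}\pi^{IP}(x_1^n)\le\pi(\mathbf x).\tag{12}$$

2) With $m=\lceil\log n\rceil$, (11) becomes

$$\pi^{IP}(x_1^n)\le\pi_{\mathcal F}(x_1^n)+O\Bigl(\frac{1+V_m}{m}\Bigr),\tag{13}$$

with an absolute constant. Up to this constant and a term $1/m$, the IP predictor matches at time $n$ the guarantee that a predictor designed for $\mathcal F$ has at time $\log n$.

3) No predictor satisfies (13) for all shift-closed classes with a horizon $m$ such that $m/\log n\to\infty$. Indeed, any predictor makes at least $n/2$ errors on some $x_1^n$. Let $\mathcal F$ consist of the $n$ predictors that recite the periodic repetition of $x_1^n$, one from each phase. This class is shift-closed and $\pi_{\mathcal F}(x_1^n)=0$, while (3) gives $V_m/m\le\sqrt{(\ln n)/(2m)}\to0$.

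## VI. TIGHTNESS OF THE RATES

Define the worst-case excesses

$$R_n^{M}(k)=\max_{x_1^n}\bigl[\pi^{IP}(x_1^n)-\mu_k(x_1^n)\bigr],\qquad R_n^{FS}(S)=\max_{x_1^n}\bigl[\pi^{IP}(x_1^n)-\pi_S(x_1^n)\bigr].$$

**Theorem 5:** There are absolute constants $\beta>0$ and $n_0$ such that, for $n\ge n_0$, $0\le k\le\log n$, and $2\le S\le n$,

$$R_n^M(k)\ge\beta\,\frac{k+1}{\log n},\qquad R_n^{FS}(S)\ge\beta\sqrt{\frac{\log S}{\log n}}.\tag{14}$$

Furthermore, for fixed $k$ and fixed $S=2^r\ge2$,

$$\limsup_{n\to\infty}R_n^M(k)\log n\ge\frac{k-5}2,\tag{15}$$

$$\limsup_{n\to\infty}R_n^{FS}(S)\sqrt{\log n}\ge\frac12\sqrt{\frac S{S-1}}\ \mathbb E\max_{1\le i\le S}G_i,\tag{16}$$

where the $G_i$ are independent standard normal variables.

Since $\mathbb E\max_iG_i\sim\sqrt{2\ln S}$, the coefficients $k/2$ in (9) and $\sqrt{(\ln S)/2}$ in (10) are asymptotically the best possible as $k$ and $S$ grow.

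A *counting sequence* of depth $J$ lists all words of length 1, then all words of length 2, and so on up to length $J$. The order within each level is arbitrary. Such sequences appear in [2], and Pierce and Shields [12] used the freedom of ordering to separate two versions of Lempel–Ziv compression. The phrases are exactly the listed words, so the length and the number of phrases are

$$n_J=(J-1)2^{J+1}+2,\qquad c_J=2^{J+1}-2.$$

Every bin is balanced. By Theorem 3, the IP predictor makes at least $n_J/2-\frac52c_J$ errors, whatever the order. We choose the order so that each word leaves a machine in a good state for the next word.

**Lemma 3:** Let a machine have $2^r$ states. Suppose that from each state, the $2^r$ inputs of length $r$ lead to distinct states. Let $\ell\ge2r$, and let $\sigma$ map $\{0,1\}^{\ell-r}$ to the states, taking each value equally often. Then, for any starting state, the words of length $\ell$ can be ordered so that the machine begins each word $w$ in state $\sigma(w_1^{\ell-r})$.

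*Proof:* For each $w$, draw an edge from $\sigma(w_1^{\ell-r})$ to the state reached from there on input $w$. Each ordered pair of states is joined by exactly $2^{\ell-2r}$ edges. The graph therefore has an Euler circuit from any state, and this circuit gives the order. $\square$

*Proof of Theorem 5:* Given $n$, let $J$ be the largest integer with $n_J\le n$. Then $J\sim\log n$ and $n\le J2^{J+3}$. A sequence can always be extended without reducing the difference between the losses of two given predictors, since the two choices of the next symbol change this difference by opposite amounts. It is therefore enough to compare the IP predictor with one machine on a counting sequence of depth $J$.

Suppose that a machine makes $2^\ell(\ell/2-\delta_\ell)$ errors on each level $\ell\ge2r$. The lower levels have total length at most $2r4^r$. The loss of the IP predictor then exceeds that of the machine by at least

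$$\sum_{\ell=2r}^J2^\ell\delta_\ell-\frac52c_J-r4^r.\tag{17}$$

*Markov predictors with $k\le5$.* Order each level lexicographically by the reversed words. Every bin then receives a string $0101\cdots01$. On such a string, rule (5) loses at least $1/2$ per symbol, and it loses $1/2+1/(2\sqrt3)$ on the second symbol. There are $c_J/2$ nonempty bins. So the IP predictor makes at least $c_J/(4\sqrt3)$ more errors than a constant guess. Since $\mu_k\le\mu_0$, this proves (15) and the first part of (14) for $k\le5$.

*Markov predictors with $k\ge6$.* Take the machine that stores the last $k$ symbols and guesses $x_{t-k}$ at time $t$. Apply Lemma 3 with $r=k$ and $\sigma(u)=u_1^k$. The first $k$ symbols of every word are guessed correctly, and each later position is guessed correctly in half of the words. Thus $\delta_\ell=k/2$. The cyclic convention changes the loss by at most $k$, so (17) gives

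$$nR_n^M(k)\ge\frac{k-5}2\,c_J-2k4^k\qquad\text{when }2k\le J.$$

Taking $n=n_J$ proves (15). For (14), apply the same bound with $k'=\min\{k,\lfloor J/4\rfloor\}$ and use $\mu_k\le\mu_{k'}$. For large $n$ we have $k'\ge\max\{6,k/5\}$ and $4^{k'}\le2^{J/2}$, which gives the claim.

*FS predictors.* Work over $\mathbb F_2$, and let $h(s)=s_1+h_2s_2+\cdots+h_rs_r$. In state $s\in\mathbb F_2^r$, our machine guesses $h(s)$. On reading $x$ it moves to $(s_2,\dots,s_r,x+h(s))$. Thus it stores its last $r$ error indicators.

The string of error indicators on an input $u\in\mathbb F_2^m$, $m\ge r$, from state $s$ is $Au+Cs$ for linear maps $A$ and $C$. The map $A$ is triangular with unit diagonal, so it is invertible and the hypothesis of Lemma 3 on the machine holds. The map $C$ is injective: under zero input the state update is invertible, and the first $r$ entries of $Cs$ form the state after $r$ steps.

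Choose a vector of least weight in each coset of the image of $C$. Let $\sigma(u)$ be the unique $s$ for which $Au+Cs$ is a chosen vector. As $Au$ runs through a coset, $\sigma(u)$ takes each value once. So Lemma 3 applies with $m=\ell-r$. The last $r$ symbols of a word contribute $r/2$ errors on average. Therefore $\delta_\ell=\Delta_{\ell-r}$, where

$$\Delta_m=\frac12\,\mathbb E\max_s\sum_{t=1}^m\xi_t(-1)^{(Cs)_t}\ge0\tag{18}$$

and the $\xi_t$ are independent uniform signs.

First take $h(s)=s_1$, so that $Cs$ repeats $s$ periodically. The maximum in (18) splits into $r$ absolute values of sums, each of at least $m/(2r)$ signs. A sum of $j$ signs has second moment $j$ and fourth moment at most $3j^2$. By Hölder's inequality its mean absolute value is at least $\sqrt{j/3}$. Hence $\Delta_m\ge\sqrt{rm}/5$.

Choose $r=\min\{\lfloor\log S\rfloor,\lfloor J/4\rfloor\}$, which is at least $(\log S)/5$ for large $n$. Keeping only $\ell=J$ in the sum, we find that (17) is at least

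$$2^J\Bigl(\tfrac15\sqrt{3rJ/4}-5\Bigr)-J2^{J/2}.$$

Division by $n$ proves the second part of (14).

For (16), choose $h$ so that the recurrence has a primitive characteristic polynomial. Every nonzero output sequence then has period $S-1$, with $S/2$ ones per period [13]. Divide the $S$ sums in (18) by $\sqrt m$. They have unit variance, and their covariances tend to $-1/(S-1)$. By the central limit theorem they converge jointly to

$$\sqrt{S/(S-1)}\,(G_i-\bar G),\qquad 1\le i\le S,$$

where $\bar G$ is the average of the $G_i$. Their second moments are bounded, so the expected maximum converges too. Thus $\Delta_m/\sqrt m$ tends to the right side of (16). Substituting in (17) with $n=n_J$ completes the proof. $\square$

## VII. PREDICTABILITY AND MINIMAX REGRET

Theorem 2 limits the advantage of a class over FS machines to $v(\mathcal F)$. We now show that some sequence always realizes this advantage, and that the IP predictor is asymptotically minimax. The proof combines minimax duality for regret [14] with the averaging construction used in the variational principle for topological entropy [15].

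**Theorem 6:** For every shift-closed class $\mathcal F$,

$$\lim_{n\to\infty}\max_{x_1^n}\bigl[\pi^{IP}(x_1^n)-\pi_{\mathcal F}(x_1^n)\bigr]\;=\;v(\mathcal F)\;=\;\max_{\mathbf x}\bigl[\pi(\mathbf x)-\pi_{\mathcal F}(\mathbf x)\bigr].\tag{19}$$

In particular, the following are equivalent:

(i) some predictor, which may depend on $\mathcal F$ and $n$, has worst-case regret $o(n)$ against $\mathcal F$;

(ii) the IP predictor has worst-case regret $o(n)$ against $\mathcal F$;

(iii) $\pi_{\mathcal F}(\mathbf x)\ge\pi(\mathbf x)$ for every $\mathbf x$.

*Proof:* Write $v=v(\mathcal F)$. The maximum on the left of (19) is at least $V_n/n\ge v$. By (7) and (11), its limit superior is at most $V_m/m$ for every $m$. This proves the first equality. In view of Theorem 2, it remains to find a sequence with $\pi(\mathbf x)\ge\pi_{\mathcal F}(\mathbf x)+v$.

Replace $\mathcal F$ by its closure under pointwise convergence. The closure is compact and shift-closed, and $L_{\mathcal F}$ is unchanged. On the compact metrizable space $\Omega=\mathcal F\times\{0,1\}^{\mathbb N}$, define the continuous maps

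$$\tau(f,\mathbf x)=(f_{x_1},x_2x_3\cdots),\qquad \lambda(f,\mathbf x)=L_f(x_1),\qquad \psi_b(f,\mathbf x)=\pi^{IP}(x_1^b).$$

By (1), $\sum_{t=0}^{m-1}\lambda(\tau^t(f,\mathbf x))=L_f(x_1^m)$.

The loss $L_q(w)$ is affine in $q$. By the minimax theorem, for each $m$ there is a random string $X$ of length $m$ such that

$$\mathbb E\bigl[L_q(X)-L_{\mathcal F}(X)\bigr]\ge V_m\ge vm\qquad\text{for every }q.\tag{20}$$

Let $Z$ be the random point of $\Omega$ consisting of a predictor that attains $L_{\mathcal F}(X)$ and the sequence $X000\cdots$. Let $\nu_m$ be the average of the distributions of $\tau^tZ$ over $0\le t<m$.

Fix $b\ge1$. For $0\le i<b$, let $q^i$ guess arbitrarily on the first $i$ symbols, and thereafter start a fresh IP predictor every $b$ symbols. Then

$$L_{q^i}(X)\le b+b\sum_{\substack{0\le t<m\\ t\equiv i\ (\mathrm{mod}\ b)}}\psi_b(\tau^tZ).$$

Averaging over $i$ and applying (20), we get

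$$\int(\psi_b-\lambda)\,d\nu_m\ge v-b/m.$$

Let $\nu$ be a weak limit of a subsequence of the $\nu_m$. It is $\tau$-invariant, since $\nu_m$ and its image under $\tau$ differ by at most $1/m$ on any set. It satisfies

$$\int\psi_b\,d\nu\ge v+\int\lambda\,d\nu\qquad\text{for every }b.\tag{21}$$

By Birkhoff's ergodic theorem, $\bar\lambda(f,\mathbf x)=\lim_nL_f(x_1^n)/n$ exists $\nu$-almost everywhere and has the same integral as $\lambda$. Since $0\le\psi_b\le1$, Fatou's lemma and (21) give

$$\int\Bigl(\limsup_b\psi_b-\bar\lambda\Bigr)d\nu\ge v.$$

Hence there is a point $(f,\mathbf x)$ at which $\bar\lambda$ exists and the integrand is at least $v$. At this point, (12) yields

$$\pi(\mathbf x)\ge\limsup_b\pi^{IP}(x_1^b)\ge\bar\lambda(f,\mathbf x)+v\ge\pi_{\mathcal F}(\mathbf x)+v.$$

This proves (19). Each of (i)–(iii) is now equivalent to $v=0$. $\square$

The class need not be countable or computable. Closure under shifts, however, cannot be dropped. A single predictor that recites a fixed normal sequence forms a class with zero minimax regret, yet it makes no errors on a sequence of FS predictability $1/2$.

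## VIII. TWO-WAY PROBABILISTIC PREDICTORS

A *two-way probabilistic predictor* with $S$ states receives the past $u$ on a read-only tape, between a left and a right end marker. Its head starts on the right marker in a fixed state. At each step it draws one of $2S+2$ instructions: move left or right and enter a specified state, or halt and guess "0" or "1". The probabilities are arbitrary real numbers depending on the state and the scanned symbol, and the head never leaves the tape. A run that does not halt counts as the guess "0". Let $\mathcal W_S$ be the class of these predictors.

Such automata can recognize nonregular languages with small error [16], which one-way probabilistic automata cannot do [17]. Their running time is unbounded, and their output is not a continuous function of the instruction probabilities. Nevertheless, they have no asymptotic advantage in prediction.

**Theorem 7:** The class $\mathcal W_S$ is shift-closed, and

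$$V_m(\mathcal W_S)=O\Bigl(S^2\sqrt{m\log(2Sm)}\Bigr).\tag{22}$$

Consequently, for every $x_1^n$ with $n\ge2$,

$$\pi^{IP}(x_1^n)\le\pi_{\mathcal W_S}(x_1^n)+O\Biggl(S^2\sqrt{\frac{\log(2S\log n)}{\log n}}\Biggr),\tag{23}$$

and $\lim_{S\to\infty}\pi_{\mathcal W_S}(\mathbf x)=\pi(\mathbf x)$ for every $\mathbf x$. The implied constants are absolute.

Following an idea of Dwork and Stockmeyer [18], we compare probabilities on a logarithmic scale. Because the best machine may change with $n$, we need an estimate that is uniform over arbitrarily small probabilities. The next lemma, proved in Appendix B, provides it.

**Lemma 4:** Let $D,d,H$ be positive integers, let $0<\epsilon\le1$, and put

$$N=(2d+1)^D\bigl(\lceil\epsilon^{-1}\ln(H/\epsilon)\rceil+1\bigr).$$

The set $(0,1]^D$ has a partition into at most $(N+1)^D$ cells with the following property. Let $M_1,\dots,M_p$, $1\le p\le H$, be monomials with coefficient one and degree at most $d$, not necessarily distinct. Let $I\subseteq\{1,\dots,p\}$. Then

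$$\sum_{i\in I}M_i(z)\Big/\sum_{i=1}^pM_i(z)$$

varies by at most $3\epsilon$ on each cell.

We also use the forest formula for absorption probabilities [19, Ch. 6, Sec. 3], [20]. Consider a finite Markov chain and a set $W$ of states that can be reached from every state. A *$W$-forest* assigns one outgoing transition to each state outside $W$, without creating a cycle. Its weight is the product of the probabilities of these transitions. The probability of first entering $W$ at $j$, starting from $i\notin W$, is the total weight of the forests in which $i$ leads to $j$, divided by the total weight of all $W$-forests.

*Proof of Theorem 7:* Fix $f\in\mathcal W_S$ and a string $u$. On the tape holding $uw$, the head always enters the segment formed by the left marker and $u$ at its rightmost cell. It then leaves to the right in some state, halts, or stays in the segment forever. The distribution of this outcome depends only on $u$ and the state at entry. Use it as the instruction distribution on the left marker, with the last outcome replaced by the guess "0". The resulting $S$-state machine computes $f_u$. Thus $\mathcal W_S$ is shift-closed.

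A machine is specified by a vector $z$ of $D=4S(2S+2)$ probabilities. Fix the set of its positive coordinates, which can be done in at most $2^D$ ways. On an input $w$ with $|w|<m$, the machine is a Markov chain with two halting states and at most $d=S(m+1)$ other configurations.

Let $W$ consist of the halting states and all configurations from which halting is impossible. This set depends only on $w$ and on which coordinates are positive. If the starting configuration is in $W$, then $f(w)=0$. Otherwise we apply the forest formula. There are at most $H=(2S+2)^d$ forests of positive weight, and each weight is a monomial of degree at most $d$ in the positive coordinates of $z$. So $f(w)$ is a ratio of the kind treated in Lemma 4.

Apply the lemma to the positive coordinates with $\epsilon=1/(3m)$. The partition does not depend on $w$. Choose one machine from each cell that contains a machine. Every member of $\mathcal W_S$ is then within $1/m$ of a chosen machine on all strings shorter than $m$. The number $K$ of chosen machines satisfies

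$$\ln K\le D\ln2+D\ln(N+1)=O\bigl(S^4\log(2Sm)\bigr).$$

Now (4) gives (22), and (13) gives (23).

Since $v(\mathcal W_S)=0$, Theorem 2 gives $\pi_{\mathcal W_S}(\mathbf x)\ge\pi(\mathbf x)$. Conversely, a two-way machine can use one extra state to reach the left marker and then simulate an $S$-state machine. Hence $\pi_{\mathcal W_{S+1}}(\mathbf x)\le\pi_S(\mathbf x)$. Letting $S\to\infty$ completes the proof. $\square$

## APPENDIX A

*Proof of Theorem 1:* Describe the counts at any moment by the smaller count $i$ and the absolute difference $d$. The number of symbols seen is $N=2i+d$. Put

$$\theta(d,N)=\frac12\max\Bigl\{0,\,1-\frac d{\sqrt{N+2}}\Bigr\},\qquad \gamma_i(d)=\theta(d,2i+d).$$

The function $\theta$ is nonincreasing in $d$ and nondecreasing in $N$. In particular, $\gamma_i(d)$ is nondecreasing in $i$.

Let $Q$ be the loss so far minus $i$. It starts at zero and ends at $E-a$. An *up step* $(i,d)\to(i,d+1)$ costs $\theta(d,N)$, so it changes $Q$ by $\gamma_i(d)$. A *down step* $(i,d)\to(i+1,d-1)$ costs $1-\theta(d,N)$, so it changes $Q$ by $-\theta(d,N)$. Define

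$$\Psi(i,d)=\sum_{j=0}^{d-1}\gamma_i(j),\qquad \Phi(i,d)=\sum_{j\ge d}\gamma_i(j),\qquad \Gamma=\sum_{j\ge0}\gamma_a(j).$$

At the end of the string, both $\Psi$ and $\Phi$ lie in $[0,\Gamma]$.

In an up step, $\Delta Q=\Delta\Psi=-\Delta\Phi$. In a down step,

$$\Delta\Phi\ge\gamma_{i+1}(d-1)\ge\theta(d,N)=-\Delta Q,$$

$$\Delta\Psi\ge-\gamma_i(d-1)\ge-\theta(d-1,N)\ge\Delta Q-\frac1{2\sqrt{N+2}}.$$

There are $a$ down steps, and the $j$th begins with $N\ge2j-1$. Initially $\Psi=0$ and $\Phi\ge0$. Summing over all steps gives

$$-\Gamma\le E-a\le\Gamma+\sum_{j=1}^a\frac1{2\sqrt{2j+1}}\le\Gamma+\frac{\sqrt{2a+1}-1}2.\tag{A.1}$$

To bound $\Gamma$, let $\rho$ be the positive root of $\rho^2=2a+\rho+2$. Then

$$\rho=\tfrac12+\sqrt{2a+9/4}\le1+\sqrt{2a+1}.$$

For $j\ge\rho$ we have $\gamma_a(j)=0$. For $j<\rho$ we have $\sqrt{2a+j+2}\le\rho$, and so $\gamma_a(j)\le\frac12(1-j/\rho)$. Comparing the terms with $j\ge1$ to an integral, we obtain

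$$\Gamma\le\frac12+\frac\rho4\le\frac34+\frac14\sqrt{2a+1}.$$

Substitution in (A.1) gives $|E-a|\le\sqrt{2a+1}$. $\square$

## APPENDIX B

*Proof of Lemma 4:* Let $j_0=\lceil\epsilon^{-1}\ln(H/\epsilon)\rceil$. Classify the points $z$ by the outcomes of the $N$ tests

$$\prod_{l=1}^Dz_l^{\alpha_l}\ge e^{-j\epsilon},\qquad \alpha\in\{-d,\dots,d\}^D,\quad j=0,\dots,j_0.$$

In the coordinates $\ln z_l$, each nontrivial test is membership in a half-space of $\mathbb R^D$. The number of cells is therefore at most $\sum_{l=0}^D\binom Nl\le(N+1)^D$.

Let $z$ and $z'$ lie in one cell. Choose $M_*$ among the $M_i$ with the largest value at $z$. The tests with $j=0$ show that it also has the largest value at $z'$. Put

$$y_i=\frac{M_i(z)}{M_*(z)},\qquad y_i'=\frac{M_i(z')}{M_*(z')},\qquad Y=\sum_iy_i\ge1.$$

The numbers $y_i$ and $y_i'$ lie in $(0,1]$ and pass the same threshold tests. So either both are below $\epsilon/H$, or they are within a factor $e^\epsilon$ of each other. In both cases $|y_i-y_i'|\le2\epsilon y_i+\epsilon/H$. Hence

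$$\sum_i|y_i-y_i'|\le2\epsilon Y+\epsilon\le3\epsilon Y.$$

Let $P$ and $P'$ be the values of the ratio at $z$ and $z'$. We have $0\le P'\le1$ and $\sum_i(\mathbf 1_{\{i\in I\}}-P')y_i'=0$. Therefore

$$|P-P'|=\frac1Y\Bigl|\sum_i\bigl(\mathbf 1_{\{i\in I\}}-P'\bigr)(y_i-y_i')\Bigr|\le3\epsilon.\qquad\square$$
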